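# When Many Labels Are No Better Than One: Deterministic and One-Shot Crowdsourcing against Sophisticated Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagabathula, Subramanian and Venkataraman gave two bounds on the number of tasks that colluding workers can corrupt: a lower bound for all aggregation rules, and an upper bound based on optimal semi-matchings. We ask how many labels a platform must buy to move from the second bound to the first. We assume that honest workers are always correct, that a constant fraction of the $n$ workers is adversarial, and that the platform is deterministic or chooses all its purchases in advance. We construct assignment graphs on which buying every label corrects almost every task, yet $n^{\Omega(1/\log\log n)}$ labels per task do essentially no better than one. On graphs where buying every label leaves an error rate of $n^{-a}$, with $a\ge 1$, some slack in the number of adversaries and sufficiently many tasks, the optimal worst-case error rate with $c$ labels per task is $c^{-\Theta(a)}$ for large $c$. Even $n^{1-\gamma}$ labels per task can leave a polynomial gap, for any fixed $\gamma>0$.

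## 1 Introduction

Crowdsourcing platforms protect themselves against bad workers by collecting several labels for each task. Each label has a price, and the platform cannot always send a task to a worker of its choice: workers have different qualifications, and they decide which tasks to accept. The available labels form a bipartite graph between workers and tasks, of which the platform buys a subgraph.

Jagabathula, Subramanian and Venkataraman [1] studied label aggregation on an arbitrary such graph in the presence of $k$ *sophisticated* adversaries, who collude and see the honest labels. For honest workers who never err, they proved two results. First, every identity-agnostic rule can be made to mislabel $L$ tasks, where $2L$ is the largest number of tasks whose honest labels all come from one set of $k$ workers. Second, their hard penalty algorithm mislabels at most $d_1+\dots+d_{2k}$ tasks, where $d_1\ge d_2\ge\cdots$ are the degrees in an optimal semi-matching of the honest graph. They conjectured that $d_1+\dots+d_k$ also bounds its errors.

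These guarantees come at different prices. The bound $d_1+\dots+d_k$ can be met with one label per task, and a simple filter achieves $2L$ if it reads every label (Proposition 1). One might expect a few labels per task to close most of the gap, since in the standard random worker model the error decays exponentially with the number of labels [4]. We show that this expectation fails.

**Main results.** Let a fraction $\delta<1/2$ of the $n$ workers be adversarial, let honest workers be always correct, and let $m$ be the number of tasks. Our lower bounds apply to *transparent* rules: deterministic rules, which may buy labels adaptively, and randomized rules that choose all their purchases in advance.

First, the semi-matching guarantee can be unbeatable even with a large budget. For every $\varepsilon>0$ and $m\ge 2n/\varepsilon$, we construct a graph on which all the labels together give error rate at most $\varepsilon$, and one label per task gives at most $\delta+3\varepsilon$. Every transparent rule with $n^{b/\ln\ln n}$ labels per task has error rate at least $\delta-\varepsilon$ on it, where $b>0$ is a constant (Theorem 1). For $\delta$ near $1/2$, such a rule is hardly better than guessing.

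Second, we determine how fast the error falls with the budget. Fix $\kappa\in(2\delta,1)$ and $a\ge1$, and let $m\ge2n^{1+a}$. Consider graphs in which no $\kappa n$ workers hold all the labels of more than $n^{-a}m$ tasks. For large $c\le n$, the optimal worst-case error rate of transparent rules with $c$ labels per task is $c^{-\Theta(a)}$ (Theorem 2). The upper bound comes from a sparsification result for arbitrary graphs (Theorem 4), which we do not claim to be computationally efficient.

Third, when $m\ge n^{1+\gamma}$, a transparent rule with $n^{1-\gamma}$ labels per task can still miss $L$ by a polynomial factor (Theorem 3). Some restriction on the rules is necessary in all three results: when tasks are very numerous, unpredictable spot checks need only two labels per task (Proposition 2).

**Additional Related Work:** The journal version [2] of [1] develops its reputation algorithms further. Label budgets for random workers are studied in [4, 5], and adversarial workers in [6, 7, 8]. In those papers the platform designs the assignment freely or receives the labels as given. We know of no earlier budget bounds for the worst-case problem of [1].

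The closest mathematical work is by Kwok, Lau and Tung [9]. Building on [10], they show that a factor logarithmic in the degree can separate squared vertex expansion from the spectral gap of the best reweighting of a graph. Theorem 1 rests on the same phenomenon, and our graphs are spherical graphs of the kind used in [11]. Here we need nearly perfect expansion in the full graph and almost none in every sparse subgraph, together with the dependence on the budget. The quantities $n^{1/\log\log n}$ and $n^{1-\gamma}$ also arise, for similar geometric reasons, in the Ruzsa–Szemerédi graphs of [12, 13]. Such graphs obstruct the sparsification of matchings [14]. However, a matching sparsifier must serve every pair of vertex sets, whereas a platform only has to control the worst coalition, so those lower bounds do not directly apply. Our upper bound is in the spirit of dependent random choice [15].

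## 2 Model and baseline algorithms

**Notation.** Let $W$ be a set of $n$ workers and $\mathcal T$ a set of $m$ tasks with true labels $y_t\in\{-1,1\}$. A bipartite graph $G$ specifies, for each task $t$, the set $W_t$ of workers whose label for $t$ can be bought. A set $U\subseteq W$ *covers* $t$ if $W_t\subseteq U$. We write $\mathrm{Cov}_G(U)$ for the number of tasks that $U$ covers. Throughout, we fix constants $0<2\delta<\kappa<1$ and put $k=\lfloor\delta n\rfloor$.

**Worker model.** An unknown set $A$ of at most $k$ workers is adversarial. The other workers form the honest set $H$ and always answer correctly, as in Theorems 3 and 4 of [1]. Adversaries collude, know the true labels, and see every request made so far. The graph $G$ includes the edges that they have chosen to offer. The lower bound of [1] is

$$L=\tfrac12\max\{\mathrm{Cov}_G(A\cup S): S\subseteq H,\ |S|\le|A|\}.$$

**Definition 1.** *The graph $G$ is $(\kappa,\lambda)$-resilient if $\mathrm{Cov}_G(U)\le\lambda m$ whenever $|U|\le\kappa n$.*

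This is the disperser property. It implies $2L\le\lambda m$ for every choice of $A$.

**Rules.** A rule $R$ knows $G$ and $k$, buys labels along edges of $G$, and outputs a label for every task. It has *budget* $c$ if it buys at most $cm$ labels in expectation, distributed among the tasks in any way. A task is *affected* if its output is wrong. We let $\mathrm{Aff}(R,G)$ be the largest expected number of affected tasks over all $A$, $y$ and adversary strategies. Both $A$ and $y$ are fixed before the rule tosses any coins.

**Definition 2.** *A rule is one-shot if it issues all its requests, possibly at random, before it receives any answer. It is transparent if it is one-shot or deterministic.*

Two simple rules mark the ends of the budget range. The second is the familiar elimination of disagreeing pairs, used for example in multiparty computation [16].

| **Algorithm 1** ONE LABEL | **Algorithm 2** PAIR FILTER |
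|---|---|
| 1: Compute an optimal semi-matching [3] of the non-isolated tasks of $G$. | 1: Buy every label in $G$. |
| 2: Buy the labels on its edges. | 2: While two unfiltered workers disagree on some task, filter out both. |
| 3: **Output** these labels, and 1 for isolated tasks. | 3: **Output** each task's remaining label, or 1 if none remains. |

**Proposition 1.**

1. *Algorithm 1 affects at most $d_1+\dots+d_k$ tasks if every task has an honest neighbor. It affects at most $k\lceil m/(\kappa n)\rceil+\lambda m$ tasks if $G$ is $(\kappa,\lambda)$-resilient.*
2. *Algorithm 2 affects at most $2L$ tasks.*

## 3 Theoretical Results

All proofs appear in the supplementary material.

**Many labels versus one.** Our first theorem shows that a large budget may buy almost nothing.

**Theorem 1.** *For every $\varepsilon>0$ there is $b=b(\delta,\kappa,\varepsilon)>0$ with the following property. For all large $n$ and all $m\ge2n/\varepsilon$, there is a $(\kappa,\varepsilon)$-resilient graph $G$ on which every transparent rule $R$ with budget $n^{b/\ln\ln n}$ satisfies*

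$$\mathrm{Aff}(R,G)\ge(\delta-\varepsilon)m.$$

Take $\varepsilon$ small and $\kappa=1-\varepsilon$. By Proposition 1, Algorithm 1 affects at most $(\delta+3\varepsilon)m$ tasks on this graph. No transparent rule with a polylogarithmic budget improves on this guarantee by more than $4\varepsilon m$, although Algorithm 2 affects at most $\varepsilon m$ tasks.

The construction places workers and tasks on a high-dimensional sphere and joins each task to the nearby workers. The adversaries occupy a random spherical cap. By concentration of measure, almost every task in the cap has a neighbor outside it. However, any particular neighbor is exponentially unlikely to be one of these. A platform that does not know the cap must therefore buy a great many labels to reach an honest worker.

**The rate of decay.** When $G$ is complete, choosing $c$ random workers per task makes the error decay exponentially in $c$, down to an additive $n$ tasks. On general resilient graphs the decay is only polynomial.

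**Theorem 2.** *There is $C=C(\delta,\kappa)$ such that the following hold for every fixed $a\ge1$, all large $n$ and all $m\ge2n^{1+a}$.*

1. *There is a $(\kappa,n^{-a})$-resilient graph $G$ on which, for every $1\le c\le n$, every transparent rule with budget $c$ has $\mathrm{Aff}(R,G)\ge(2c)^{-Ca}m$.*
2. *For every $(\kappa,n^{-a})$-resilient graph $G$ and every integer $c$ with $c_0(a,\delta,\kappa)\le c\le n$, some deterministic one-shot rule with budget $c$ has $\mathrm{Aff}(R,G)\le c^{-a/C}m$.*

**Reaching the fundamental limit.** Budget $n$ always suffices to come within a factor of two of $L$. The exponent of $n$ cannot be lowered, even if we accept any constant factor.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is $\gamma'>0$ with the following property. For all large $n$ and all $m\ge n^{1+\gamma}$, there are $\lambda\ge n^{-\gamma}$ and a $(\kappa,\lambda)$-resilient graph $G$ on which every transparent rule with budget $n^{1-\gamma}$ satisfies*

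$$\mathrm{Aff}(R,G)\ge n^{\gamma'}\lambda m.$$

**Upper bounds.** Part 2 of Theorem 2 follows from a result that holds for every $\lambda$.

**Theorem 4.** *Let $\rho=1-2\delta/\kappa$, let $c$ be an integer with $2^{4/\rho}\le c\le n$, and let $G$ be $(\kappa,\lambda)$-resilient with $\lambda\le1$. There is a deterministic one-shot rule that buys at most $c$ labels for each task and satisfies*

$$\mathrm{Aff}(R,G)\le\big(4\lambda^{\theta}+2e^{-\sqrt c}\big)m+n,\qquad \theta=\frac{\rho\ln c}{9\ln n}.$$

The rule runs Algorithm 2 on a subgraph. To see why a good subgraph exists, suppose that a random coalition often contains any $c$ neighbors that we select. We combine $O(\ln n/\ln c)$ independent copies of the coalition into one slightly larger set. This set often contains all the neighbors of a task, and resilience limits how often that can happen.

Finally, rules that are both adaptive and unpredictable escape our lower bounds when $m$ is large. The method is spot checking, as used in volunteer computing [17].

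**Proposition 2.** *On every $(\kappa,\lambda)$-resilient graph, some randomized adaptive rule with budget 2 has $\mathrm{Aff}(R,G)\le\lambda m+kn$.*

On the graphs of Theorem 1 with $m\ge n^2/\varepsilon$, this rule has error rate at most $2\varepsilon$. Neither adaptivity nor randomness alone gets below $\delta-\varepsilon$ there, even with a polylogarithmic budget.

## 4 Conclusions

With perfectly reliable honest workers, the semi-matching bound of [1] can be improved to twice their fundamental limit if every label is bought. For transparent rules facing a constant fraction of adversaries, this improvement is expensive. Any substantial gain over one label per task can cost $n^{\Omega(1/\log\log n)}$ labels per task, and a constant-factor approximation of the limit can cost $n^{1-o(1)}$. We leave open whether the factor $\ln\ln n$ in Theorem 1 can be removed, and whether the subgraph of Theorem 4 can be found efficiently. We also leave open the power of randomized adaptive rules when $m=O(n)$.

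# Supplementary Material

## A Proofs of the theorems

Let $\sigma$ be the uniform probability measure on the unit sphere $S^D\subset\mathbb R^{D+1}$, and put $F_D(z)=\sigma\{x:x_1\ge z\}$. Let $\bar\Phi$ be the upper tail of the standard normal distribution. Recall that $F_D(s/\sqrt D)\to\bar\Phi(s)$ for fixed $s$. We use two published results.

**Rearrangement [18].** Fix $\tau$. Among measurable $X,Y\subseteq S^D$ of given measures, the product measure of $\{(x,w)\in X\times Y:\langle x,w\rangle\ge\tau\}$ is largest for concentric caps. Applying this to $X$ and the complement of $Y$ shows that it is smallest for caps with antipodal centers.

**Approximation [19, 20].** The class of unions of $s$ caps of $S^D$ has VC dimension $O(sD\ln 2s)$. Hence, for $\zeta>0$ and $n\ge C(\zeta)\,sD\ln2s$, there are $n$ points such that the fraction lying in any such union is within $\zeta$ of its measure.

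We begin with four lemmas.

**Lemma 1.** For each $U\subseteq W$, let $X_U$ be a sum of independent indicators with mean at most $\bar x$, where $\bar x>0$. With positive probability, $X_U\le2\bar x+n$ for all $U$.

*Proof.* We have $\mathbb E\,2^{X_U}\le e^{\bar x}$, so $\Pr(X_U>2\bar x+n)\le e^{\bar x}4^{-\bar x}2^{-n}<2^{-n}$. Take a union bound. $\square$

**Lemma 2.** For $D\ge2$ and $0\le z\le1$,

$$\frac{(1-z^2)^{D/2}}{\pi D}\le F_D(z)\le(1-z^2)^{D/2}.$$

For large $D$ and $0\le z\le0.99$, we also have $F_D(z)\ge e^{-C_0(1+Dz^2)}$, where $C_0$ is an absolute constant.

*Proof.* Write $z=\cos\phi$ and $I(\phi)=\int_0^\phi\sin^{D-1}t\,dt$, so that $F_D(z)=I(\phi)/I(\pi)$. Substituting $\sin t=v\sin\phi$ gives

$$I(\phi)=\sin^D\!\phi\int_0^1\frac{v^{D-1}\,dv}{\sqrt{1-v^2\sin^2\phi}}.$$

The last integral lies between $1/D$ and $I(\pi/2)$, and $I(\pi)\le\pi$. This proves the first claim.

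The coordinate $x_1$ has density $(1-s^2)^{(D-2)/2}/I(\pi)$, and $I(\pi)\le\sqrt{2\pi/(D-2)}$. For the second claim, integrate this density over $[z,z+D^{-1/2}]\subseteq[0,0.995]$, where $1-s^2\ge e^{-5s^2}$. $\square$

The next lemma extends the indistinguishability argument of [1] to rules with a budget.

**Lemma 3.** Let $0<p\le1/2$ and $c'\ge c>0$. Suppose that a random set $A$ of at most $k$ workers satisfies $\Pr(Q\subseteq A)\ge p$ for every task $t$ and every $Q\subseteq W_t$ with $|Q|\le c'$. Then every transparent rule with budget $c$ has

$$\mathrm{Aff}(R,G)\ge p\,(1-c/c')\,m.$$

*Proof.* In a run of the rule, let $Q_t$ be the set of workers asked about $t$. Call $t$ *light* if $|Q_t|\le c'$. By the budget constraint, the expected number of light tasks is at least $(1-c/c')m$.

*Deterministic rules.* Run the rule with every answer equal to 1. This determines the sets $Q_t$ and an output $\hat y$. By averaging, some value of $A$ contains $Q_t$ for at least $p(1-c/c')m$ tasks. Set $y_t=-\hat y_t$ on these tasks and $y_t=1$ on all others, and let the adversaries always answer 1. Every request of the original run is again answered by 1. The rule therefore repeats that run and errs on all these tasks.

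*One-shot rules.* Draw $A$, a uniform vector $y$ and the rule's coins independently. Condition on the coins, which fixes the sets $Q_t$. For light $t$, let $p_t=\Pr(Q_t\subseteq A)\ge p$. If $t$ is light and $Q_t\subseteq A$, the adversaries *flip* $t$ with probability $p/p_t$, and then all of them answer $-y_t$. On other tasks they answer truthfully.

Let $f_t=-1$ if $t$ is flipped and $f_t=1$ otherwise. Every answer about $t$ equals $z_t=f_ty_t$. Since $y$ is uniform and independent of $f$, the vector $z$ is also independent of $f$. The output is a function of $z$. Given $z$, a light task has $y_t=-z_t$ with probability exactly $p$, so it is affected with probability at least $\min(p,1-p)=p$. Sum over the light tasks and average over the coins. Some fixed $A$ and $y$ attain at least this average. $\square$

**The construction.** Fix $0<\zeta<\min(\delta,1-\kappa)/4$, and define $\alpha,\beta>0$ by

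$$\bar\Phi(\alpha)=\delta-2\zeta,\qquad\bar\Phi(\beta)=\zeta/4.$$

For parameters $\tau,g,h\in(0,1)$, put

$$z_1=\frac{\tau+g\beta/\sqrt D}{\sqrt{(1-g^2)(1-\beta^2/D)}},\qquad z_2=\frac{h\tau-\alpha/\sqrt D}{\sqrt{(1-h^2)(1-\tau^2)}},$$

$$M=(1-z_1^2)^{-D/2},\qquad\eta=(1-z_2^2)^{(D-1)/2}.$$

The parameter $\tau$ determines the edges, $g$ controls resilience, and $h$ selects the tasks under attack.

**Lemma 4.** Let $D$ be large in terms of $\delta$ and $\zeta$. Suppose that $F_D(g)\le1/4$, $z_1<1$, $n\ge2$ and $n\ge D^3M\ln n$. For every $m$ there is a graph $G$ with the following properties.

1. It is $(\kappa,\,4F_D(g)+n/m)$-resilient.
2. For every $h$ with $0<z_2<1$ and every $c$ with $c\eta<1$, every transparent rule with budget $c$ has

$$\mathrm{Aff}(R,G)\ge F_D(h)\,(1-\sqrt{c\eta})^2\,m.$$

*Proof.* Since $D$ is large, $F_D(\alpha/\sqrt D)\le\delta-\zeta$ and $F_D(\beta/\sqrt D)\le\zeta/2$. Put

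$$q=F_{D-1}(z_1)/4,\qquad s=\lceil\ln(1/\zeta)/q\rceil.$$

Lemma 2 gives $s=O_\zeta(DM)$. Since $DM\le n$, it follows that $sD\ln2s=O_\zeta(D^2M\ln n)=O_\zeta(n/D)$. We can therefore take the workers to be $n$ points of $S^D$ that approximate every union of at most $s$ caps within $\zeta$. The tasks are $m$ independent uniform points. Task $x$ is joined to worker $w$ when $\langle x,w\rangle\ge\tau$.

*Step 1: expansion on the sphere.* Let $X$ have measure $2F_D(g)\le1/2$, and define

$$f(w)=\sigma\{x\in X:\langle x,w\rangle\ge\tau\}/\sigma(X).$$

We claim that $\sigma\{f<q\}<\zeta$. Otherwise, choose $Y\subseteq\{f<q\}$ of measure $\zeta$. The pairs in $X\times Y$ with inner product at least $\tau$ then have measure less than $q\zeta\sigma(X)$.

Replace $X$ by a cap of the same measure centered at $e_1$, and $Y$ by one centered at $-e_1$. Half of the first cap has $0\le x_1\le g$. At least half of the second has $-\beta/\sqrt D\le w_1\le0$. Given such $x_1$ and $w_1$, the remaining coordinates of $x$ and $w$, after normalization, are independent uniform points of $S^{D-1}$. Their inner product is at least $z_1$ with probability $4q$, and in that case

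$$\langle x,w\rangle\ge-\frac{g\beta}{\sqrt D}+z_1\sqrt{(1-g^2)(1-\beta^2/D)}=\tau.$$

For the two caps, the pairs in question thus have measure at least $\frac{\sigma(X)}2\cdot\frac\zeta2\cdot4q=q\zeta\sigma(X)$. This contradicts rearrangement and proves the claim.

*Step 2: resilience.* Fix $U\subseteq W$ with $|U|\le\kappa n$. Let $P_U$ be the set of points $x\in S^D$ such that every worker $w$ with $\langle x,w\rangle\ge\tau$ lies in $U$.

Suppose that $P_U$ contains a set $X$ of measure $2F_D(g)$. Draw $s$ independent uniform points $x^{(i)}$ from $X$, and let $Z$ be the union of the caps $\{w:\langle x^{(i)},w\rangle\ge\tau\}$. By Step 1, the complement of $Z$ has expected measure at most $\zeta+(1-q)^s\le2\zeta$. Some such $Z$ therefore contains at least $(1-3\zeta)n>\kappa n$ workers. All of them lie in $U$, which is impossible.

Hence $\sigma(P_U)<2F_D(g)$, and $\mathrm{Cov}_G(U)$ is binomial with mean at most $2F_D(g)m$. Apply Lemma 1 to these sets $U$ and fix the resulting tasks. This proves part 1.

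*Step 3: the attack.* Draw $u$ uniformly from $S^D$ and let

$$A=\{w\in W:\langle w,u\rangle\ge\alpha/\sqrt D\}.$$

This cap has measure at most $\delta-\zeta$, so $|A|\le k$ for every $u$.

Fix a task $x$ and a neighbor $w$, with $\langle x,w\rangle=\tau'\ge\tau$. Conditioned on $\langle x,u\rangle=h'\ge h$, we can write

$$\langle w,u\rangle=h'\tau'+\sqrt{(1-h'^2)(1-\tau'^2)}\;V,$$

where $V$ is distributed as one coordinate of a uniform point of $S^{D-1}$. If $V\ge-z_2$, then

$$\langle w,u\rangle\ge h\tau-z_2\sqrt{(1-h^2)(1-\tau^2)}=\alpha/\sqrt D.$$

So the conditional probability that $w\notin A$ is at most $F_{D-1}(z_2)\le\eta$. For every set $Q$ of neighbors of $x$, a union bound now gives

$$\Pr(Q\subseteq A)\ge F_D(h)\,(1-|Q|\eta).$$

Apply Lemma 3 with $c'=\sqrt{c/\eta}$ and $p=F_D(h)(1-\sqrt{c\eta})\le1/2$. $\square$

### A.1 Proof of Theorem 1

Choose $\zeta$ as above, with $\zeta\le\varepsilon/4$ in addition. Define $h_0$ by $\bar\Phi(h_0)=\delta-3\zeta$. Since $\delta-3\zeta>\zeta/4$, we have $\alpha<h_0<\beta$. Let $B=2\beta+2$, and take

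$$D=\left\lfloor\frac{\ln n}{\ln\ln n}\right\rfloor,\qquad g=\frac\beta{\sqrt D},\qquad h=\frac{h_0}{\sqrt D},\qquad\tau=\sqrt{1-B^2/D}.$$

Then $F_D(g)\le\zeta/2$ for large $n$, and

$$z_1=1-\frac{B^2-4\beta^2}{2D}+O(D^{-2}).$$

As $B^2-4\beta^2\ge4$, we get $1-z_1^2\ge1/D$ and $M\le D^{D/2}\le\sqrt n$. Lemma 4 therefore applies. Its graph is $(\kappa,\varepsilon)$-resilient, because $4F_D(g)+n/m\le2\zeta+\varepsilon/2\le\varepsilon$.

Next, $z_2\to(h_0-\alpha)/B\in(0,1)$. Thus $\eta=e^{-\Omega(D)}\le n^{-2b/\ln\ln n}$ for a suitable $b>0$. With $c=n^{b/\ln\ln n}$ we have $c\eta\to0$, while $F_D(h)\to\delta-3\zeta$. Part 2 of Lemma 4 gives $\mathrm{Aff}(R,G)\ge(\delta-\varepsilon)m$ for large $n$. $\square$

### A.2 Proof of Theorem 2

**Part 1.** Fix $\zeta$ in terms of $\delta$ and $\kappa$, and take

$$D=\lceil8a\ln n\rceil,\qquad g=\tfrac12,\qquad\tau=\frac1{8\sqrt a}.$$

Since $z_1\to2\tau/\sqrt3$, we have $z_1^2\le1/(32a)$ for large $n$. Hence $M\le e^{Dz_1^2}\le2n^{1/4}$. Also, $F_D(g)\le(3/4)^{D/2}\le n^{-1.15a}$. Lemma 4 gives a $(\kappa,n^{-a})$-resilient graph, because $n/m\le n^{-a}/2$.

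Given $1\le c\le n$, set

$$v=\sqrt{\frac{2\ln4c}{D-1}},\qquad\psi=\frac{v+6\alpha/\sqrt D}{\tau},\qquad h=\frac\psi{\sqrt{1+\psi^2}}.$$

Uniformly in $c$, we have $\psi\le4+o(1)$. For large $n$, therefore, $\psi\le5$ and $h<0.99$. Moreover,

$$z_2=\frac{\psi\tau-\alpha\sqrt{1+\psi^2}/\sqrt D}{\sqrt{1-\tau^2}}.$$

The numerator lies between $v$ and $5/8$, so $v\le z_2<1$. It follows that $\eta\le e^{-(D-1)v^2/2}=1/(4c)$. Finally,

$$Dh^2\le D\psi^2\le128a\,(Dv^2+36\alpha^2)=O(a\ln2c),$$

with a constant that depends only on $\alpha$. Lemmas 2 and 4 give

$$\mathrm{Aff}(R,G)\ge\tfrac14e^{-C_0(1+Dh^2)}m\ge(2c)^{-Ca}m.$$

**Part 2.** Apply Theorem 4, proved below, with $\lambda=n^{-a}$. Then $\lambda^\theta=c^{-\rho a/9}$ and $n/m\le c^{-a}$. Once $c$ is large in terms of $a$ and $\rho$, we also have $e^{-\sqrt c}\le c^{-a}$. The error rate is then at most $7c^{-\rho a/9}\le c^{-\rho a/10}$. $\square$

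### A.3 Proof of Theorem 3

Let $\phi=\pi/6$. For a small constant $\xi>0$, take

$$g=\sin\phi,\qquad\tau=\cos(\phi+\xi),\qquad h=\sin(\phi-\xi),\qquad D=\left\lfloor\frac{(2-\gamma/2)\ln n}{\ln(1/\xi)}\right\rfloor.$$

As $n\to\infty$,

$$1-z_1^2\to1-\frac{\cos^2(\phi+\xi)}{\cos^2\phi}=\frac{2\xi}{\sqrt3}+O(\xi^2),$$

$$1-z_2^2\to1-\frac{\tan^2(\phi-\xi)}{\tan^2(\phi+\xi)}=\frac{16\xi}{\sqrt3}+O(\xi^2).$$

Fix $\xi$ so small that both limits lie strictly between $\xi$ and $10\xi$, that $10\xi\le\xi^{1-\gamma/4}$, and that $\ln(4/3)/\ln(1/\xi)\le\gamma/2$. For large $n$, both $z_1$ and $z_2$ lie in $(0,1)$, and

$$M\le\xi^{-D/2}\le n^{1-\gamma/4},\qquad\eta\le\xi^{(1-\gamma/4)(D-1)/2}=O(n^{-1+\gamma/2}).$$

So Lemma 4 applies, and $c\eta\to0$ for $c=n^{1-\gamma}$.

By Lemma 2, $F_D(g)\ge n^{-\gamma/2}/(\pi D)\ge n^{-\gamma}\ge n/m$. The graph is therefore $(\kappa,\lambda)$-resilient with $\lambda=5F_D(g)\ge n^{-\gamma}$. Using Lemma 2 again,

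$$\frac{\mathrm{Aff}(R,G)}{\lambda m}\ge\frac{F_D(h)}{20F_D(g)}\ge\frac1{20\pi D}\left(\frac{\cos(\phi-\xi)}{\cos\phi}\right)^{D}.$$

The ratio in parentheses is a constant greater than 1, and $D=\Theta(\ln n)$. The right side is thus at least $n^{\gamma'}$ for some $\gamma'>0$. $\square$

### A.4 Proof of Theorem 4

A *selection* chooses a set $Q_t\subseteq W_t$ with $|Q_t|\le c$ for each task. Let $\mathcal U$ be the family of sets of at most $2k$ workers, and put $\bar x=(2\lambda^\theta+e^{-\sqrt c})m$.

**A selection against one distribution.** Let $U$ have an arbitrary distribution on $\mathcal U$. We find a selection with $\sum_t\Pr(Q_t\subseteq U)\le\bar x$.

For each task, start with $Q_t=\emptyset$. While $|Q_t|<c$ and some $w\in W_t$ satisfies

$$\Pr(Q_t\cup\{w\}\subseteq U)<(1-c^{-1/2})\Pr(Q_t\subseteq U),$$

add $w$ to $Q_t$. Let $p_t$ be the final value of $\Pr(Q_t\subseteq U)$. If $|Q_t|=c$, then $p_t\le e^{-\sqrt c}$. Call $t$ *stable* if $|Q_t|<c$ and $p_t>0$. A stable task satisfies

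$$\Pr(w\notin U\mid Q_t\subseteq U)\le c^{-1/2}\quad\text{for all }w\in W_t.\tag{1}$$

Let $r=\lceil4\ln(2n)/(\rho\ln c)\rceil$, which is at most $1/\theta$. Draw independent copies $U_1,\dots,U_r$ of $U$, and let $U^*$ consist of the workers that lie in at least $(1-\rho)r$ of them. Counting memberships gives $|U^*|\le2k/(1-\rho)\le\kappa n$.

Fix a stable task $t$. With probability $p_t^r$, all the copies contain $Q_t$, and they remain independent given this event. By (1), a given $w\in W_t$ then lies outside $U^*$ with probability at most

$$2^rc^{-\rho r/2}\le c^{-\rho r/4}\le\frac1{2n}.$$

Hence $U^*$ covers $t$ in $G$ with probability at least $p_t^r/2$. Resilience gives $\sum_{t\text{ stable}}p_t^r\le2\lambda m$. By Hölder's inequality,

$$\sum_{t\text{ stable}}p_t\le(2\lambda)^{1/r}m\le2\lambda^\theta m.$$

The other tasks contribute at most $e^{-\sqrt c}m$, so $\sum_tp_t\le\bar x$.

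**A selection against all sets.** By the minimax theorem for finite games, some random selection satisfies $\sum_t\Pr(Q_t\subseteq U)\le\bar x$ for every fixed $U\in\mathcal U$. This condition involves only the marginal distributions of the sets $Q_t$, so we may draw them independently. Lemma 1 then gives one selection whose subgraph $G'$ has $\mathrm{Cov}_{G'}(U)\le2\bar x+n$ for all $U\in\mathcal U$. By part 2 of Proposition 1, Algorithm 2 run on $G'$ affects at most $2\bar x+n$ tasks. $\square$

### A.5 Proofs of the propositions

**Proposition 1.** Algorithm 1 errs only on isolated tasks and on tasks matched to adversaries. An optimal semi-matching minimizes the sum of the $k$ largest worker degrees among all semi-matchings ([3]; see Lemmas 4 and 7 in the supplement of [1]). If every task has an honest neighbor, an optimal semi-matching of the honest graph is a semi-matching of $G$. This gives the first bound.

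For the second bound, let $\ell=\lceil m/(\kappa n)\rceil$. Every $U\subseteq W$ satisfies $\mathrm{Cov}_G(U)-\ell|U|\le\lambda m$. This follows from resilience when $|U|\le\kappa n$, and from $\ell|U|\ge m$ otherwise. By the deficiency form of Hall's theorem, all but at most $\lambda m$ tasks can be assigned with at most $\ell$ per worker. Assign the remaining non-isolated tasks arbitrarily. The $k$ largest degrees and the number of isolated tasks then sum to at most $k\ell+\lambda m$.

In Algorithm 2, every filtered pair contains an adversary. The set $S$ of filtered honest workers therefore has $|S|\le|A|$. A task with an unfiltered honest neighbor receives the correct label. Every affected task is thus covered by $A\cup S$, and there are at most $2L$ such tasks. $\square$

**Proposition 2.** Process the tasks in order. Ask one unfiltered neighbor and output her answer, or output 1 if there is none. After she answers, toss a coin with success probability $1/n$. On success, ask all the other unfiltered neighbors. If any of them disagrees with her, filter out her and one such worker. The expected number of labels is at most $2m$.

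Each filtered pair contains an adversary, so at most $k$ pairs are filtered. A task that has no unfiltered honest neighbor at its turn is covered by $A$ together with the filtered honest workers. There are at most $\lambda m$ such tasks. On any other task, a wrong answer leads to a filtered pair with probability $1/n$. The expected number of these wrong answers is therefore at most $kn$. $\square$
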